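# Masks as Quantizers: Minimax Bounds for Sparse plus Low-Rank Compression at Proportional Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse plus Low-Rank (S+LR) compression replaces an $n\times m$ weight matrix by a matrix with $s$ nonzeros plus a matrix of rank $r$. The solvers used for large language models have at best convergence guarantees, which do not say how small the layer-wise reconstruction error can be. For every positive definite Hessian, we bound the worst-case optimal error above and below by one spectral rule: discard the $k=r+s/(m-r)$ largest eigenvalues, and quantize the remaining directions with $\Theta(n)$ bits per column. These bits are carried by the sparsity mask. The two bounds differ by constant factors in the error and in the bit budget, and by $O(\sqrt n)$ in $k$.

Both bounds assume $r\le m/2$. The upper bound also needs $r$ proportional to $n$ and $m$, and $s$ proportional to $nm$. For a fixed N:M pattern it further needs a reordering of the input channels and an explicit condition on the rank. A randomized algorithm attains it with polynomially many real arithmetic operations.

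In this regime, take the identity Hessian and a fraction $1-\delta$ of the dense degrees of freedom, with $\delta\ge n^{-1/2}$ small. The relative error is then $\exp(-\Theta(1/\delta))$, while pruning alone or low rank alone leaves a power of $\delta$. For very wide N:M layers with identity Hessian we find the exact exponent as $\delta\to0$ and $\delta n\to\infty$. For 2:4 sparsity the error is $6^{-(1+o(1))/(2\delta)}$.

## 1 Introduction

One-shot S+LR decomposition compresses a trained network layer by layer, without retraining. OATS [20] and HASSLE-free [12] alternate between the two components. 3BASiL, by Makni, Meng and Mazumder [13], updates them jointly with a 3-block ADMM whose iterates provably converge. Its experiments show that S+LR can beat pure pruning with the same number of parameters.

These works leave three questions open. How much more accurate than its two parts can the combined format be? How does the answer depend on the calibration data? Can an efficient algorithm reach that accuracy?

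Counting parameters suggests that the error should be a power of the fraction of missing parameters, as it is for each part alone. This count overlooks the mask. Once a low-rank term is present, exponentially many masks fit the same weights equally well. We use the choice among them to store digits, which the low-rank term converts into approximations of the remaining weights.

**Contributions.**

1. For proportional rank and density, we give a polynomial-time algorithm with a spectral error bound for every weight matrix and every positive definite Hessian (Theorem 1). It covers unstructured sparsity, and it covers N:M sparsity under a rank condition and after a channel reordering.
2. For $r\le m/2$, we prove a lower bound of the same form, with no restriction on the norms of the components (Theorem 2). Gaussian weights obey it too, up to a factor of order $k/n$.
3. For very wide N:M layers with identity Hessian, we show that the exponent of the error is asymptotically given by the entropy of the mask (Theorem 4).
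4. We give a square 2:4 instance on which 3BASiL, started from magnitude pruning, keeps a constant relative error, while our algorithm has error $\exp(-\Omega(\sqrt n))$ (Proposition 5).

## 2 Sparse plus Low-Rank decomposition via mask encoding

### 2.1 Problem formulation

A layer has weights $W\in\mathbb R^{n\times m}$, with one row per input channel. Its Hessian $H=X^\top X+\mu I\succ0$ is formed from the calibration activations $X$ and has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The layer-wise problem of [13], up to a factor $1/2$, and its worst-case relative error are

$$
\mathrm{OPT}(W)=\inf_{S\in\mathcal S,\ \operatorname{rank}L\le r}\|H^{1/2}(W-S-L)\|_F^2,
\qquad
\mathcal E(H)=\sup_{W\ne0}\frac{\mathrm{OPT}(W)}{\|W\|_F^2}. \tag{1}
$$

For *unstructured* sparsity, $\mathcal S$ consists of the matrices with at most $s$ nonzeros. For *N:M* sparsity, the rows form $n/M$ groups of size $M$, each column has at most $N$ nonzeros per group, and $s=Nnm/M$. In this case the channels may be reordered, as in [16], in a way that depends only on $H$. The quantity $\mathcal E(H)$ then refers to the best order. The order is irrelevant when $H=I$.

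A rank-$r$ matrix has $r(n+m-r)$ degrees of freedom. Define

$$
k=r+\frac{s}{m-r},\qquad
\delta=1-\frac{s+r(n+m-r)}{nm}=\frac{(n-k)(m-r)}{nm}. \tag{2}
$$

Thus $\delta$ is the fraction of missing degrees of freedom, and $k$ is the number of rows for which none would be missing.

For an integer $0\le j<n$ and $\beta>0$, let the *water level* $\tau_j(\beta)$ be the unique $\tau>0$ with

$$
\sum_{i>j}\max\{0,\ln(\lambda_i/\tau)\}=\beta. \tag{3}
$$

It is nonincreasing in $j$ and in $\beta$. It is the reverse water-filling level for coding the eigendirections beyond the first $j$ with $\beta/2$ nats.

### 2.2 A mask-encoding approach for layer-wise reconstruction

The construction rests on one identity. Suppose that a low-rank matrix $L_0=U_0V_0$ is *itself supported on the mask*. Suppose also that a target $Y$ can be written as $S_1+U_0A+BV_0$, with $S_1$ supported on the mask. For every $\Lambda>0$,

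$$
\underbrace{S_1-\Lambda L_0}_{S}+\underbrace{(\Lambda U_0+B)}_{U}\,\underbrace{(V_0+A/\Lambda)}_{V}=Y+BA/\Lambda. \tag{4}
$$

As $\Lambda\to\infty$, the sum tends to $Y$, while the factor $V$ tends to the matrix $V_0$ that we designed.

For example, take two rows and one nonzero per column. Given digits $d_j\in\{0,1\}$, let column $j$ of $L_0$ be $e_1+d_j(e_2-e_1)$, and let the mask be its support. Every vector in $\mathbb R^2$ is a multiple of $e_2-e_1$ plus a vector on the mask, whichever digit was chosen. So the digits do not affect the fit, yet they appear as a row of $V_0$. Further rows of $L$ can take linear combinations of such digit rows without using any sparse entries.

The algorithm has four steps.

**Row selection.** Sample a set $K$ of about $k$ rows with probability proportional to $\det H_{KK}$. Let $T$ be its complement, and put $\Sigma=H_{TT}-H_{TK}H_{KK}^{-1}H_{KT}$.

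**Tail quantization.** Approximate $W_T$ in the metric $\Sigma$ by $Z=\Psi D\Gamma$. Here $D$ is a 0/1 matrix with $\Theta(n)$ rows, $\Gamma$ is the diagonal matrix of column norms of $W_T$, and $\Psi$ is a real matrix.

**Compensation.** Apply the Optimal Brain Surgeon correction [7] to the selected rows:

$$
Y=W_K+H_{KK}^{-1}H_{KT}(W_T-Z). \tag{5}
$$

**Mask encoding.** Use (4) to decompose $Y$ so that, in the limit, the rows of $D\Gamma$ lie in the row space of $V$. The low-rank term alone then reproduces $Z$.

The last step is the difficult one. It must store $\Omega(nm)$ digits and respect the sparsity pattern, while using all but $O(n^{3/2})$ of the degrees of freedom on the rows $K$ to fit $Y$.

**Computational complexity.** We count exact real arithmetic operations, with eigendecomposition and random sampling as primitives. The algorithm uses polynomially many in expectation. It does not alternate between $S$ and $L$, and it does not search over masks.

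### 2.3 Upper and lower bounds

**Assumption A.** For a fixed $\kappa\in(0,1/2]$,

$$
\kappa\max(n,m)\le r\le m/2,\qquad s\ge\kappa nm,\qquad k\le n.
$$

For N:M sparsity we also require $M\le1/\kappa$ and

$$
\frac{rM}{n}\ge\lceil\theta\rceil-\theta+\kappa,\qquad\text{where }\theta=\frac{Nr}{m-r}. \tag{6}
$$

Condition (6) always holds if $r\ge(1+\kappa)n/M$. On square layers, with $\kappa=0.02$, Assumption A holds for 2:4 when $0.16\le r/n\le1-2^{-1/2}$. It also holds for 2:8 with $r=n/8$, a configuration tested in [13]. Appendix E shows that (6) cannot simply be dropped.

**Theorem 1.** *There is $C=C(\kappa)$ such that, under Assumption A and for $n\ge C$, the following holds. For every $H\succ0$ and every $W$, the algorithm returns a feasible pair with*

$$
\|H^{1/2}(W-S-L)\|_F^2\le C\,\tau_{\lfloor k-C\sqrt n\rfloor}(n/C)\,\|W\|_F^2 .
$$

*In the N:M case, feasibility refers to a channel order computed from $H$ alone.*

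**Theorem 2.** *Let $r\le m/2$ and $\lceil k\rceil<n$. For every $H\succ0$ and either kind of sparsity,*

$$
\mathcal E(H)\ge\tau_{\lceil k\rceil}(80n).
$$

*If $W$ has independent standard Gaussian entries, then $\mathrm{OPT}(W)\ge km\,\tau_{\lceil k\rceil}(80n)$ with probability at least $1-2e^{-km/2}$.*

The proofs are in Appendices A and B. Neither bound involves the eigenvectors of $H$, although sparsity is defined in a fixed basis.

For $H=I$ we have $\tau_j(\beta)=e^{-\beta/(n-j)}$, and (2) gives $\delta n\le n-k\le2\delta n$. The two theorems therefore yield the following.

**Corollary 3.** *There is $C=C(\kappa)$ such that, under Assumption A, for $n\ge C$ and $\delta\ge n^{-1/2}$,*

$$
e^{-160/\delta}\le\mathcal E(I)\le Ce^{-1/(C\delta)}.
$$

Exponential decay can also occur far below the dense parameter count. For $j<n'<n$, equation (3) gives

$$
\tau_j(\beta)\le\max\{\lambda_{n'+1},\ \lambda_{j+1}e^{-\beta/(n'-j)}\}.
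$$

So if the activations have only $n'$ significant directions, the decay begins as $k$ approaches $n'$.

## 3 The exact exponent for wide layers

An N:M group admits $\nu=\binom MN$ masks. When a layer has many more outputs than inputs, asymptotically all of this information can be converted into accuracy. As $m\to\infty$, the deficit in (2) tends to $1-N/M-r/n$.

**Theorem 4.** *Fix $1\le N<M$, let $H=I$, and put $\delta=1-N/M-r/n$. As $\delta\to0$ with $\delta n\to\infty$,*

$$
\sup_m\mathcal E(I)=\binom MN^{-(2+o(1))/(M\delta)}.
$$

*For every $m$, the upper bound is attained with $\|S\|_F,\|L\|_F\le\nu^{(1+o(1))/(M\delta)}\|W\|_F$.*

The 2:4 case shows the idea. Label the four rows of a group by $\omega=(0,1,2,4)$, and associate with the mask $\{i,j\}$ the vector $x=(e_i-e_j)/(\omega_i-\omega_j)$. All six vectors satisfy $\sum_lx_l=0$ and $\sum_l\omega_lx_l=1$, so they lie in one affine plane. The functional $\sum_l\omega_l^2x_l=\omega_i+\omega_j$ takes the values $1,\dots,6$ on them. Each group thus stores one base-6 digit per column. Appendix C gives the general proof.

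## 4 Comparison with existing methods

**Pure pruning and pure low rank.** Let $H=I$ and $m=n$, and give each format $(1-\delta)n^2$ degrees of freedom.

| Format | Worst-case relative error |
|---|---|
| Sparse | $\delta$, attained by the all-ones matrix |
| Low-rank | $\sqrt\delta$, attained by the identity |
| S+LR, under the conditions of Corollary 3 with $\delta$ small | $\exp(-\Theta(1/\delta))$ |

**3-block ADMM.** The convergence theorem of [13] assumes penalties with $\sum_t1/\rho_t<\infty$. The next result, proved in Appendix D, shows that the limit can be far from optimal.

**Proposition 5.** *Let $H=I$, let $m=n\ge4$ be a power of two, and take 2:4 sparsity with $r=\lfloor(1-2^{-1/2})n\rfloor$. Fix positive penalties with $\sum_t1/\rho_t<\infty$. Run 3BASiL with exact SVDs, starting from the magnitude-pruned weights and zero low-rank and dual variables. There is a $W$ on which every feasible iterate has relative error at least $c$, where $c>0$ depends only on the penalties.*

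For these parameters $n-k=O(1)$, so Theorem 1 gives relative error $\exp(-\Omega(\sqrt n))$ on every $W$.

## 5 Related Work

**One-shot Sparse/Quantized plus Low-Rank methods.** OATS [20], HASSLE-free [12] and 3BASiL [13] address (1) or its diagonal approximation. EoRA [9] fits the low-rank term once, after compression. The closest theoretical work is by Zhang and Saab [21], on quantization plus low rank. Their lower bound assumes a bounded low-rank term and depends on the data through the smallest singular value. Our bounds concern sparsity, allow unbounded components, and use the whole spectral tail. We know of no earlier two-sided bounds for (1) with a general Hessian.

**Rigidity and robust PCA.** Valiant [18] showed that $(n-r)^2$ entries must be changed to bring a generic square matrix to rank $r$. Corollary 3 quantifies the error that remains below this threshold. Tanner, Thompson and Vary [17] showed that S+LR matrices need not form a closed set, because the two components can diverge and cancel. Identity (4) uses this effect deliberately. Robust PCA [2] recovers a planted decomposition, whereas we assume no structure in $W$.

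**Information carried by a support.** Akçakaya and Tarokh [1] bound the error of sparse approximation in any frame by a union bound over subspaces. The lower bound in Theorem 4 follows their argument. Exponentially accurate subset sums [10] underlie strong lottery ticket theorems [15], where masks also supply precision, in an overparameterized random network.

**Tools.** We use volume sampling [3, 4], Kashin's theorem [8] and its application to quantization [11], and a covering argument in the style of Erdős and Rényi [5]. Theorem 2 adapts Vitushkin's method of counting grid cells [19] to unequal spacings, using Milnor's bound [14]. Water levels such as (3) are classical in the metric entropy of ellipsoids [6].

## 6 Conclusion and limitations

Under Assumption A, the real parameters of an S+LR decomposition remove about $k$ eigendirections of the Hessian, and the mask quantizes the rest. A polynomial-time algorithm realizes both effects. By Theorem 2, no decomposition improves on this in the worst case, beyond the constants and the $O(\sqrt n)$ shift.

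The results have several limitations.

- They count real degrees of freedom, not bits. The low-rank term is charged $r(n+m-r)$, whereas [12, 13] charge $r(n+m)$.
- The components have large cancelling entries. We bound their size only in Theorem 4, and we report no experiments.
- The upper bound does not cover a fixed rank such as 64 as the width grows.
- The exact exponent for square layers remains open.

# Appendix

We use three published results.

- **Kashin's theorem [8].** For each $\eta\in(0,1]$ there is $\alpha\in(0,1/2]$ with the following property. Let $d\ge1$ and $d'=\lceil(1+\eta)d\rceil$. With probability at least $1/2$, a uniformly random $F\in\mathbb R^{d'\times d}$ with orthonormal columns satisfies $\|Fx\|_1\ge\alpha\sqrt{d'}\|x\|_2$ for all $x$.
- **Milnor's bound [14].** The common zero set of polynomials of degree at most 2 in $\mathbb R^d$ has at most $3^d$ connected components.
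- **Volume sampling [3].** A set $K$ of prescribed size can be sampled with probability proportional to $\det H_{KK}$ in polynomially many operations.

## A Proof of Theorem 1

Implied constants in this appendix depend only on $\kappa$, and $n$ is large. The theorem follows from three lemmas.

**Lemma A.1 (mask encoding).** *Under Assumption A there are an integer $k'<n$ with $k'\ge k-O(\sqrt n)$, an integer $t=\Omega(n)$, and a set $K_0$ of $k'$ rows, with the following property. Take any $Y\in\mathbb R^{k'\times m}$, $\Psi\in\mathbb R^{(n-k')\times t}$, $D\in\{0,1\}^{t\times m}$ and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_m)$. One can compute a feasible $S+L$ arbitrarily close to the matrix that equals $Y$ on $K_0$ and $\Psi D\Gamma$ on the other rows.*

**Lemma A.2 (row selection).** *Let $k'<n$, $\beta>0$ and $\tau=(2n/\beta)^2\tau_{k'}(\beta)$. If $K$ of size $k'$ is drawn by volume sampling, then $\mathbb E\det(I+\Sigma/\tau)\le e^{2\beta}$.*

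**Lemma A.3 (quantization).** *There is an absolute constant $C_0$ with the following property. Let $\Sigma\succeq0$ and $\tau>0$, and let $x_1,\dots,x_m$ lie in the unit ball. One can compute a matrix $\Psi$ with at most $C_0\ln\det(I+\Sigma/\tau)$ columns, and 0/1 vectors $d_j$, such that $\|\Sigma^{1/2}(x_j-\Psi d_j)\|_2^2\le4\tau/3$ for all $j$.*

To deduce the theorem, assume $W\ne0$. Take $k'$ and $t$ from Lemma A.1, put $\beta=t/(3C_0)\ge1$, and define $\tau$ as in Lemma A.2. By Markov's inequality, $\ln\det(I+\Sigma/\tau)\le3\beta$ with probability at least $1/2$. Resample $K$ until this holds. Then reorder the rows so that $K=K_0$. This order does not depend on $W$, and it is harmless for unstructured sparsity.

Write column $j$ of $W_T$ as $\gamma_jx_j$, where $\gamma_j$ is its norm and $\|x_j\|_2\le1$. Lemma A.3 gives $\Psi$ and $D$, which we pad with zeros to inner dimension $t$. Put $Z=\Psi D\Gamma$ and define $Y$ by (5). By the Schur complement identity, the matrix with blocks $Y$ and $Z$ has reconstruction error

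$$
\|\Sigma^{1/2}(W_T-Z)\|_F^2\le\tfrac43\tau\|W\|_F^2 .
$$

Lemma A.1 therefore gives a feasible pair with error at most $2\tau\|W\|_F^2$. Since $\beta=\Omega(n)$, the theorem follows from the monotonicity of the water level. ∎

### A.1 Proof of Lemma A.1

We first describe a construction with free parameters, and then choose the parameters for each kind of sparsity. The set $K_0$ will consist of *slot rows* and *fitted rows*.

**Layout.** The slot rows form three families $f=1,2,3$ with the same layout.

- A family has $a$ rows, partitioned into $hb$ *slots* of between 1 and $w=O(1)$ rows each.
- The slots are arranged in $h$ *tiles*. The $b$ slots of a tile are indexed by $0,\dots,b-1$.
- We designate $h'$ tiles as *wide*. Every slot of a wide tile has at least two rows.

Fix an integer $1\le u<b$ and put $q=a-hu$. Our parameters will satisfy

$$
b=\Theta(\sqrt n),\qquad r-O(\sqrt n)\le3q\le r-3b. \tag{7}
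$$

In particular, $6q\le m$.

**Step 1: a local code.** Let $P\in\mathbb R^{hu\times a}$ be block diagonal over the tiles of a family. Inside a block, every row belonging to slot $i$ is assigned the column $(1,i,\dots,i^{u-1})^\top$. Any $u$ columns from distinct slots of a tile are independent, so $\dim\ker P=q$.

We construct a basis of $\ker P$ in which each vector lies in one tile and has at most one nonzero per slot. In a tile, call the first rows of slots $0,\dots,u-1$ *pivots*.

- For each row in slots $u,\dots,b-1$, take the kernel vector that equals 1 on that row and is otherwise supported on the pivots. All its pivot entries are nonzero, by the independence above.
- For each non-pivot row of a slot $i<u$, take one of the preceding vectors and move its entry at pivot $i$ to that row.

Restricted to the non-pivot rows, these vectors form a triangular matrix with nonzero diagonal. Hence they form a basis. Let $E\in\mathbb R^{a\times q}$ have them as columns.

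**Step 2: the mask.** Choose six disjoint sets $\mathcal C_J$ of $q$ columns each, indexed by the sets $J\subset\{1,2,3\}$ of size 1 or 2. Family $f$ is *idle* on the $3q$ columns

$$
\mathcal I_f=\bigcup_{J\ni f}\mathcal C_J,
$$

and *active* on all others. Every column has an active family. Designate one as the *carrier* of that column.

Assign phases $\phi\in\{0,\dots,b-1\}$ cyclically to the active columns of each family. In a column of phase $\phi$, the *open* slots of each tile are

$$
\phi+\lfloor ib/u\rfloor\pmod b,\qquad 0\le i<u.
$$

Each slot is open for exactly $u$ phases, and any $\lceil b/u\rceil$ consecutive slots include an open one.

In each wide tile, mark as many disjoint *runs* of $\lceil b/u\rceil$ consecutive slots as possible. Number the runs of a family $1,\dots,t$. Then

$$
t=h'\big\lfloor b/\lceil b/u\rceil\big\rfloor\ge h'u/4. \tag{8}
$$

In an active column $j$, family $f$ *selects* the first row of every open slot, with one exception. If $f$ is the carrier and $D_{ij}=1$, then in the first open slot of run $i$ it selects the second row instead.

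Define $L_0$ on family $f$ as follows.

- In an active column $j$, it is $\gamma_j$ times the indicator of the selected rows.
- On $\mathcal C_J$ with $f\in J$, it is $\xi_{f,J}E$, where $\xi_{f,J}$ is a small scalar.

Let the mask $\Omega$ consist of the selected entries and the supports of these copies of $E$. Then $L_0$ is supported on $\Omega$, and $\Omega$ has at most one entry per slot in each column. By (7), the total number of entries of $\Omega$ in one slot is at most

$$
u\Big\lceil\frac{m-3q}{b}\Big\rceil+3wb\le\frac ub(m-r)+C_1\sqrt n, \tag{9}
$$

where $C_1$ does not depend on $u$.

**Step 3: the digits lie in the row space.** Let $o_\phi\in\mathbb R^a$ indicate the first rows of the slots open at phase $\phi$, and put $O=[o_0,\dots,o_{b-1}]$. Rows in the same slot have equal columns in $P$. So the indicator of the selected rows differs from $o_\phi$ by an element of $\ker P$.

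Hence the block of $L_0$ on family $f$ can be written as $EV_f+OV_f'$. On $\mathcal C_J$ with $f\in J$, we take $V_f=\xi_{f,J}I$ and $V_f'=0$. The other entries of $V_f$ and $V_f'$ do not involve the scalars $\xi$. Stacking these factors gives $L_0=U_0V_0$, with inner dimension $3q+3b\le r$.

For each $i$, add up the rows of $L_0$ that are second rows of slots in run $i$, over all three families. In column $j$, the carrier contributes $\gamma_jD_{ij}$. The other active families contribute zero, and the idle families contribute fixed multiples of the scalars $\xi$. Thus there is a fixed matrix $R$ with $RV_0\to D\Gamma$ as $\xi\to0$.

**Step 4: fitting the slot rows.** Stack $V_1,V_2,V_3$ and restrict to the columns $\mathcal C_{\{1\}},\mathcal C_{\{1,2\}},\mathcal C_{\{1,3\}}$. The resulting $3q\times3q$ matrix has diagonal blocks

$$
\xi_{1,\{1\}}I,\qquad \xi_{2,\{1,2\}}I,\qquad \xi_{3,\{1,3\}}I.
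$$

These three scalars occur nowhere else in it, so its determinant is a nonzero polynomial in $\xi$. The same argument applies to $\mathcal I_2$ and $\mathcal I_3$. Choose $\xi$ uniformly from a small cube around zero. Almost surely, $V_0$ has full column rank on each $\mathcal I_f$.

Let $Y_f$ be the block of $Y$ on family $f$. Choose $B_f$ such that $Y_f-B_fV_0$ vanishes on $\mathcal I_f$. In an active column, the selected rows lie in $u$ distinct slots of each tile. Their coordinate vectors therefore span a complement of $\ker P$. So each active column of $Y_f-B_fV_0$ is a vector in the range of $E$ plus a vector supported on $\Omega$.

We have written $Y=S_1+U_0A+BV_0$ on the slot rows, with $S_1$ supported on $\Omega$. Apply (4), taking first $\xi$ small and then $\Lambda$ large. This gives $S$ supported on $\Omega$, with $S+UV$ arbitrarily close to $Y$ on the slot rows and $RV$ arbitrarily close to $D\Gamma$.

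**Step 5: the remaining rows.** Pad $U,V,R$ with zeros to inner dimension $r$. Add to $V$ a Gaussian perturbation small enough to preserve both approximations. Almost surely, any $r$ columns of $V$ are now independent.

Put $L=UV$ on the slot rows. Outside $K_0$, put $L=\Psi RV$ and $S=0$.

On each fitted row we may prescribe up to $r$ columns. Choose that row of $L$ in the row space of $V$ so that it agrees with $Y$ on those columns. Put $S=Y-L$ on that row, so that $S$ vanishes at the prescribed columns.

All rows of $L$ lie in the row space of $V$, so $\operatorname{rank}L\le r$. It remains to choose parameters for which $S\in\mathcal S$.

**Step 6: unstructured sparsity.** Take

$$
u=\lceil\sqrt n\rceil,\qquad b=2u,\qquad q=\lfloor r/3\rfloor-b,\qquad h=\Big\lfloor\frac{\min(k-r,r)}{12u}\Big\rfloor,\qquad a=q+hu.
$$

Since $k-r\ge\kappa n$, we have $hu=\Omega(n)$. Also $3hu\le r/4\le q$, so $a\ge2hb$. Splitting the rows evenly gives slots of between 2 and $O(1)$ rows. All tiles can be designated wide, and (8) gives $t=\Omega(n)$.

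Put $k'=\lfloor k-C_2\sqrt n\rfloor$. Then $3a\le r+(k-r)/4\le k'$. Use $k'-3a$ fitted rows, each with $r$ prescribed columns. By (9), the number of nonzeros of $S$ is at most

$$
3hu(m-r)+O(n^{3/2})+(k'-3a)(m-r)=(k'-3q)(m-r)+O(n^{3/2}).
$$

For a large constant $C_2$, this is at most $(k-r)(m-r)=s$.

**Step 7: N:M sparsity.** Let $G=n/M$ and $c=\lceil\theta\rceil$. Since $r\le m/2$, we have $c\le N$. Equation (2) becomes $k=r+(N+\theta)G$. Together with (6) and $k\le n$, this gives

$$
c+\kappa\le r/G+\theta\le M-N. \tag{10}
$$

Take

$$
w=M,\qquad b=\lceil\sqrt n\rceil,\qquad G_1=b\lfloor G/(3b)\rfloor,\qquad q=\lfloor rG_1/G\rfloor-b,\qquad h=cG_1/b.
$$

These satisfy (7). Let $u$ be the largest integer for which the right side of (9) is at most $Nr/c=(\theta/c)(m-r)$. Then

$$
\theta/c-O(n^{-1/2})\le u/b<\theta/c.
$$

Because $\kappa\le\theta/c\le1$, we have $u=\Omega(b)$ and $u<b$. The number $a=q+hu$ satisfies

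$$
r/G+\theta-O(n^{-1/2})\le a/G_1\le r/G+\theta.
$$

By (10), it follows that $c+\kappa/2\le a/G_1\le M-N$.

Every one of the $G$ groups receives $N$ fitted rows. Give each family its own $G_1$ groups, and spread its $a$ rows over them as evenly as possible. Each of these groups receives between $c$ and $M-N$ slot rows, which we divide into $c$ nonempty slots. The total number of rows in $K_0$ is

$$
k'=NG+3a=k-O(\sqrt n),
$$

and $k'\le k-3b<n$.

At least $\kappa G_1/2$ groups of each family receive more than $c$ slot rows. So at least that many slots have two or more rows. List those slots first when forming the tiles. Then $h'\ge\lfloor\kappa G_1/(2b)\rfloor$, and (8) gives $t=\Omega(n)$.

Finally, fix a group. Let $z_j$ be the number of entries of $\Omega$ in this group and in column $j$. Then $z_j\le c\le N$, and $\sum_jz_j\le Nr$ by the choice of $u$. List these entries column by column, and deal them cyclically to the $N$ fitted rows of the group. Each fitted row receives at most $r$ entries, and the entries of one column go to distinct rows.

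For each fitted row, prescribe the columns of the entries it received. In column $j$, the group then has at most $z_j+(N-z_j)=N$ nonzeros. ∎

### A.2 Proof of Lemma A.2

Let $\sigma_j$ denote the $j$th elementary symmetric polynomial. The principal minors of $H$ of order $j$ sum to $\sigma_j(\lambda)$. For $J\subset T$ we have $\det\Sigma_{JJ}=\det H_{K\cup J,K\cup J}/\det H_{KK}$. Expanding $\det(I+\Sigma/\tau)$ in principal minors therefore gives

$$
\mathbb E\det(I+\Sigma/\tau)=\sum_{j=0}^{n-k'}\tau^{-j}\binom{k'+j}{j}\frac{\sigma_{k'+j}(\lambda)}{\sigma_{k'}(\lambda)}.
$$

In a set of $k'+j$ indices, the $j$ largest all exceed $k'$. Hence, using (3),

$$
\frac{\sigma_{k'+j}(\lambda)}{\sigma_{k'}(\lambda)}
\le\sigma_j(\lambda_{k'+1},\dots,\lambda_n)
\le\binom nj\prod_{i=1}^j\lambda_{k'+i}
\le\binom nj e^\beta\,\tau_{k'}(\beta)^j.
$$

The expectation is thus at most

$$
e^\beta\sum_j\binom nj^2\Big(\frac\beta{2n}\Big)^{2j}\le e^\beta\Big(1+\frac\beta{2n}\Big)^{2n}\le e^{2\beta}.\qquad∎
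$$

### A.3 Proof of Lemma A.3

For $i\ge1$, consider the span of the eigenvectors of $\Sigma$ with eigenvalues in $(4^{i-1}\tau,4^i\tau]$, and let $n_i$ be its dimension. On each nonzero such space, take $F\in\mathbb R^{2n_i\times n_i}$ from Kashin's theorem with $\eta=1$.

If $\|x\|_2\le\varrho$ and $z=\operatorname{sign}(Fx)\in\{\pm1\}^{2n_i}$, then

$$
\Big\|x-\frac{\alpha\varrho}{\sqrt{2n_i}}F^\top z\Big\|_2^2
\le\|x\|_2^2-2\alpha^2\varrho\|x\|_2+\alpha^2\varrho^2\le(1-\alpha^2)\varrho^2.
$$

The last inequality holds at $\|x\|_2=0$ and at $\|x\|_2=\varrho$, and hence in between by convexity.

Start from the component of $x_j$ in this space, with $\varrho=1$. Repeat the step on the residual, multiplying $\varrho$ by $\sqrt{1-\alpha^2}$ each time. After $O(i)$ steps the residual has norm at most $4^{-i}$. The algorithm resamples $F$ until this holds for all $m$ vectors.

The approximation is a linear function of $O(in_i)$ signs, and this function is the same for every $j$. Each sign is a difference of two 0/1 digits. Since $\ln(1+4^{i-1})\ge i\ln2$, the total number of digits is $O(\ln\det(I+\Sigma/\tau))$.

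Approximate the component with eigenvalues at most $\tau$ by zero. The error is at most $\tau+\sum_{i\ge1}4^i\tau\cdot16^{-i}=4\tau/3$. ∎

## B Proof of Theorem 2

Put $\bar k=\lceil k\rceil$ and $\tau=\tau_{\bar k}(80n)$. Let $\ell>\bar k$ be the number of eigenvalues above $\tau$, and let $Q\in\mathbb R^{n\times\ell}$ hold their orthonormal eigenvectors in order. Put $\Delta=\ell m$ and $\varepsilon_i=\sqrt{\tau/\lambda_i}$, so that $\varepsilon_1\le\dots\le\varepsilon_\ell<1$.

On $\mathbb R^{\ell\times m}$, let $\|\cdot\|_1$ be the entrywise $\ell_1$ norm, and define $\|Z\|_\varepsilon=\sum_{i,j}|Z_{ij}|/\varepsilon_i$. Let $\mathcal B$ be the set of $Z$ with $\|Z\|_1\le2\Delta$ such that

$$
\|Z-Q^\top(S+L)\|_\varepsilon\le\Delta
$$

for some $S$ with at most $s$ nonzeros and some $L$ of rank at most $r$.

**Lemma B.1.** *The Lebesgue measure of $\mathcal B$ is at most $e^{-nm}$.*

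We first deduce the theorem. If $\|Q^\top W\|_1\le2\Delta$ and $\mathrm{OPT}(W)<\tau\Delta$, then $Q^\top W\in\mathcal B$ by Cauchy–Schwarz. A standard Gaussian $Z\in\mathbb R^{\ell\times m}$ has density below 1, so $\mathbb P(Z\in\mathcal B)\le e^{-nm}$.

Since $\mathbb P(\|Z\|_F^2\le\Delta)\ge1/2$, some $Z\notin\mathcal B$ has $\|Z\|_F^2\le\Delta$. Then $W=QZ$ satisfies $\mathrm{OPT}(W)\ge\tau\Delta\ge\tau\|W\|_F^2$. This proves the first claim.

If $W$ is Gaussian, so is $Z=Q^\top W$, and

$$
\mathbb P(\|Z\|_1>2\Delta)\le\mathbb P(\|Z\|_F>2\sqrt\Delta)\le e^{-\Delta/2}.
$$

The second claim follows because $\Delta\ge km$. ∎

### B.1 Proof of Lemma B.1

Fix a support of size $s$. There are at most $2^{nm}$ choices. The map $\Phi(S,U,V)=Q^\top S+UV$, with $S$ on this support, $U\in\mathbb R^{\ell\times r}$ and $V\in\mathbb R^{r\times m}$, is quadratic in at most $3nm$ variables. Let $\mathcal X$ be its image.

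**Free sets of coordinates.** Call $I\subset[\ell]\times[m]$ *free* if it is empty or the projection of $\mathcal X$ to $\mathbb R^I$ has positive measure. For $\bar k<i\le\ell$, the projection of $\mathcal X$ to the first $i$ rows is semialgebraic of dimension at most

$$
s+r(i+m-r)\le im-(i-\bar k)(m-r).
$$

A free set therefore omits at least $(i-\bar k)(m-r)$ entries from the first $i$ rows, for every such $i$. The $\varepsilon_i$ are nondecreasing and below 1, so

$$
\prod_{(i,j)\notin I}\varepsilon_i\le\prod_{i=\bar k+1}^{\ell}\varepsilon_i^{\,m-r}=e^{-40n(m-r)}\le e^{-20nm}. \tag{11}
$$

**A net for $\mathcal X$.** Take a grid with spacing $\varepsilon_i$ in coordinate $(i,j)$. A *flat of type $I$* is obtained by fixing the coordinates in $I$ at grid values. There are countably many flats. So, for almost every translate of the grid, $\mathcal X$ meets only flats of free type. Fix such a translate.

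By Milnor's bound, the preimage of each flat under $\Phi$ has at most $3^{3nm}$ connected components. Mark the image of one point from each component.

Every closed grid cell that meets $\mathcal X$ contains a marked point. To see this, take a face of the cell of smallest dimension that meets $\mathcal X$. Then $\mathcal X$ misses the relative boundary of this face. Consider the flat spanned by the face, and a component of its preimage whose image meets the face. That image is connected and misses the boundary, so it lies inside the face.

**Counting.** Let $Z\in\mathcal B$ be witnessed by the fixed support. A cell has diameter $\Delta$ in the norm $\|\cdot\|_\varepsilon$. So some marked point $y$ satisfies $\|Z-y\|_\varepsilon\le2\Delta$, and hence $\|y\|_1\le4\Delta$.

In any dimension $d$, the $\ell_1$ ball of radius $\varrho$ has volume $(2\varrho)^d/d!\le e^{2\varrho}$. This has two consequences.

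- Each grid point of $\mathbb R^I$ with norm at most $4\Delta$ has its own grid cell inside the ball of radius $5\Delta$. So at most $e^{10\Delta}/\prod_{(i,j)\in I}\varepsilon_i$ flats of type $I$ meet the ball of radius $4\Delta$.
- A ball of radius $2\Delta$ in the norm $\|\cdot\|_\varepsilon$ has volume at most $e^{4\Delta}\prod_{i,j}\varepsilon_i$.

Sum over supports, free types, flats and components, and apply (11):

$$
\operatorname{vol}\mathcal B\le2^{nm}\cdot2^{\Delta}\cdot3^{3nm}\cdot e^{14\Delta}\cdot e^{-20nm}\le e^{-nm}.\qquad∎
$$

## C Proof of Theorem 4

Implied constants may depend on $N$, $M$ and the parameter $\eta$ below. We need one lemma.

**Lemma C.1.** *Fix a set $\mathcal A$ of $\nu\ge2$ integers. For all large $\ell$, there are an integer $p\in[\nu^\ell/2,\nu^\ell]$ and an affine function of $\ell+O(\log\ell)$ variables in $\mathcal A$ that takes all the values $0,1/p,\dots,(p-1)/p$. Its linear part has Euclidean norm $O(\ell)$.*

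**Upper bound.** Put $\omega_i=2^i$ for $1\le i\le M$. Let $P\in\mathbb R^{N\times M}$ have columns $(1,\omega_i,\dots,\omega_i^{N-1})^\top$. For each $N$-subset $J\subset[M]$, define a vector $x^J$ supported on $J$ by

$$
x_i^J=\prod_{l\in J\setminus\{i\}}(\omega_i-\omega_l)^{-1}.
$$

These are the weights of a divided difference, so

$$
Px^J=(0,\dots,0,1)^\top,\qquad\sum_i\omega_i^Nx_i^J=\sum_{i\in J}\omega_i. \tag{12}
$$

The sums on the right form a set $\mathcal A$ of $\nu$ distinct integers. We call $\sum_{i\in J}\omega_i$ the *digit* of $J$.

Use the first $G'=\lfloor(r-1)/(M-N)\rfloor=(1+o(1))n/M$ groups to store digits. In each other group, copy $N$ rows of $W$ into $S$, with $L=0$ there. Let $T$ consist of the remaining rows of those groups, and put $S=0$ on $T$. Then $|T|=\delta n+O(1)$. Let $\gamma_j$ be the norm of column $j$ of $W_T$.

Fix $\eta\in(0,1]$, and take $F\in\mathbb R^{d'\times|T|}$ from Kashin's theorem. By duality, column $j$ of $W_T$ equals $\gamma_jF^\top y$ for some $y$ with $\|y\|_\infty\le1/(\alpha\sqrt{d'})$. Allocate $\lfloor G'/d'\rfloor$ groups to each coordinate of $y$. By Lemma C.1, suitable digits in these groups give, through a fixed affine map, an approximation of $y$ with Euclidean error at most $2/(\alpha p)$, where

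$$
p=\nu^{(1+o(1))/((1+\eta)M\delta)}.
$$

The linear part of this map has operator norm $O(\delta^{-1}/\sqrt{d'})=O(\delta^{-3/2}n^{-1/2})$.

In each of the first $G'$ groups and each column $j$, take the mask $J$ with the required digit, and let $L_0$ equal $\gamma_jx^J$ there. By (12), all the vectors $x^J$ lie in one translate of $\ker P$. Hence $L_0=U_0V_0$ with inner dimension $(M-N)G'+1\le r$. Here $U_0$ consists of a basis of $\ker P$ for each group and one common offset column. The row of $V_0$ for the offset column is $(\gamma_1,\dots,\gamma_m)$. By (12), the scaled digits are also linear combinations of the rows of $V_0$.

For every $J$ we have $\mathbb R^M=\ker P\oplus\mathbb R^J$. So on these groups $W=S_1+U_0A$, where $S_1$ is supported on the mask, $A$ has zero offset row, and $\|U_0A\|_F=O(\|W\|_F)$. Identity (4) with $B=0$ reproduces these rows of $W$ exactly.

The approximation of $W_T$ constructed above has the form $RV_0$. Put $L=RV$ on $T$, and choose $\Lambda=p\,\delta^{-3/2}n^{-1/2}$. Replacing $V_0$ by $V$ changes the scaled digits by $O(\|W\|_F/\Lambda)$ in Frobenius norm. It therefore changes the approximation by $O(\|W\|_F/p)$.

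The squared error is thus $O(p^{-2})\|W\|_F^2$. Since $\|L_0\|_F=O(\sqrt n)\|W\|_F$, both components have norm $O(p\,\delta^{-3/2})\|W\|_F$. Letting $\eta\to0$ slowly gives the upper bound and the norm estimate.

**Lower bound.** All columns of a feasible $S+L$ lie in a union of $\nu^{n/M}$ subspaces of codimension $\delta n$, one for each column mask. Let $w\in\mathbb R^n$ be standard Gaussian, and put $x=\nu^{-2/(M\delta)}/(4e)$.

The Chernoff bound gives $\mathbb P(\chi_d^2\le xd)\le(ex)^{d/2}$. For any fixed union $\mathcal U$ of this kind, it follows that

$$
\mathbb P\big(\operatorname{dist}(w,\mathcal U)^2\le x\delta n\big)\le\nu^{n/M}(ex)^{\delta n/2}=2^{-\delta n}\le\tfrac12.
$$

Hence $\mathbb E\operatorname{dist}(w,\mathcal U)^2\ge x\delta n/2$.

For fixed $n$, these unions are parametrized by a compact product of Grassmannians. The squared distance is continuous in the parameter and is bounded by $\|w\|_2^2$. The uniform law of large numbers, applied to the columns of a Gaussian $W$ as $m\to\infty$, gives

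$$
\sup_m\mathcal E(I)\ge x\delta/2=\nu^{-(2+o(1))/(M\delta)}.\qquad∎
$$

### C.1 Proof of Lemma C.1

Choose a prime $p\in[\nu^\ell/2,\nu^\ell]$. For large $\ell$ it exceeds the diameter of $\mathcal A$. Draw $c$ uniformly from $\{0,\dots,p-1\}^\ell$, and map each word $d\in\mathcal A^\ell$ to $\langle c,d\rangle\bmod p$.

Two distinct words collide with probability $1/p$. So for some $c$, at most $\nu^\ell+\nu^{2\ell}/p\le2\nu^{2\ell}/p$ ordered pairs have equal images. By Cauchy–Schwarz, this map attains at least half of the residues.

A further variable can act as a 0/1 variable, by restricting it to two letters and rescaling. Adding such a variable with a uniform weight in $\{0,\dots,p-1\}$ squares the fraction of missed residues in expectation. So $O(\log\log p)=O(\log\ell)$ suitably chosen weights cover all residues.

The resulting integer sum equals the desired residue plus $p$ times an integer of size $O(\ell)$. Cancel this integer with a constant and $O(\log\ell)$ more 0/1 variables carrying binary weights. Then divide by $p$. The coefficients of the last variables grow geometrically up to $O(\ell)$, and all other coefficients are $O(1)$. This gives the norm bound. ∎

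## D Proof of Proposition 5

In this appendix, $D$ and $V$ denote the sparse copy and the dual variable of [13]. For $H=I$, one iteration with penalty $\rho$ is

$$
S'=\frac{W-L-V+\rho D}{1+\rho},\qquad L'=P_r(W-S'),\qquad D'=P_{\mathcal S}(S'+V/\rho),\qquad V'=V+\rho(S'-D').
$$

Here $P_r$ is the truncated SVD and $P_{\mathcal S}$ is magnitude pruning. The acceptance rule of [13] may instead keep $L'=L$. The feasible iterate is $(D,L)$.

Let $W$ be a $\pm1$ Hadamard matrix with rescaled rows. In each group, two *heavy* rows are multiplied by a constant $\Lambda>2$. The *light* rows are multiplied by numbers in $[1,2]$ that are linearly independent over the countable field $\mathbb F=\mathbb Q(\rho_0,\rho_1,\dots)$.

We show by induction that the following hold at every iteration.

- On heavy rows, $D=W$ and $L=V=0$.
- On each light row $i$, we have $D_i=0$, $(W-L)_i=xW_i$ and $V_i=vW_i$, with $x,v\in\mathbb F$ depending on $i$.

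Initially $x=1$ and $v=0$. In one step, $S'=W$ on the heavy rows. On a light row, $S_i'=yW_i$ with $y=(x-v)/(1+\rho)$. The nonzero rows of $W-S'$ are orthogonal and have distinct norms, so $P_r$ keeps a subset of them. Therefore $x'\in\{1,y,x\}$. Provided that $D'=D$, we also have $v'=(v+\rho x)/(1+\rho)$.

It follows that $\max(1,|x|,|v|)$ does not increase when $\rho\ge1$, and at most doubles otherwise. Only finitely many penalties are below 1. Hence $|y+v/\rho|$ is bounded by a constant that depends only on the penalties. If $\Lambda$ exceeds twice this constant, magnitude pruning keeps exactly the heavy rows. Then $D'=D$, which completes the induction.

The $n/2$ light rows are orthogonal, have squared norm at least $n$, and are approximated by $L$ alone. By the Eckart–Young theorem, the error is at least $(n/2-r)n\ge n^2/5$. Since $\|W\|_F^2\le\Lambda^2n^2$, we may take $c=1/(5\Lambda^2)$. ∎

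## E The rank condition for N:M sparsity

Suppose that Assumption A holds except for (6), and that instead

$$
rM/n\le\lceil\theta\rceil-\theta-\kappa,\qquad\theta-\lfloor\theta\rfloor\ge\kappa.
$$

We show that the bound of Theorem 1 then fails for large $n$.

Let $H=\Pi+\epsilon I$, where $\Pi$ is a coordinate projection of rank $k'=\lfloor k-C\sqrt n\rfloor$. The water level in Theorem 1 is below $\epsilon$. Suppose that the bound held as $\epsilon\to0$. There are finitely many channel orders. So for one of them, the feasible matrices restricted to the $k'$ rows of $\Pi$ would be dense.

Suppose that group $g$ contains $N+a_g$ of these rows, and call it *full* if $a_g>\theta$. Let there be $G_2$ full groups, containing $n_2$ of these rows in total. Density and a dimension count give $(n_2-r)(m-r)\le G_2Nm$. Equivalently,

$$
\sum_{g\text{ full}}(a_g-\theta)\le r.
$$

Hence $G_2\le r/(\lceil\theta\rceil-\theta)\le(1-\kappa)n/M$. Each of the other groups has $a_g-\theta\le-\kappa$. Therefore

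$$
k'=k-r+\sum_g(a_g-\theta)\le k-\kappa^2n/M,
$$

which is impossible for large $n$. ∎
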